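# Free Poisson rounding and the maximization of spectral submodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized rounding procedure for vectors of length at most one. It preserves marginals and, for all nonnegative mixtures of log-determinants at once, does at least as well as the Marchenko–Pastur law predicts. We use it to determine the approximation thresholds of two problems. The first is to choose $k$ vectors and nonnegative weights for them, subject to a knapsack constraint on the weights, so as to maximize a fixed such mixture. The threshold is an explicit constant, always above $0.786$, and equal to $8/(3\pi)$ for the nuclear norm. The second is to choose a set of unit vectors, subject to a knapsack constraint, with maximum von Neumann entropy. The threshold is an additive error of $1/2$, with a similar answer for Rényi entropies of orders between one and two. In each case, coming within $\varepsilon$ of the threshold takes randomized polynomial time, and beating it by $\varepsilon$ is NP-hard.

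*Keywords:* Submodular function; Approximation algorithm; Von Neumann entropy; Determinantal point process

## 1. Introduction

Let $I=\{1,\dots,n\}$. Let $v_i$, $i\in I$, be rational vectors, and let $B$ and $c_i$, $i\in I$, be positive rationals. Call a nonzero function $g:[0,\infty)\to[0,\infty)$ *admissible* if

$$g(t)=g_0t+\int_0^\infty \ln(1+t/s)\,d\sigma(s) \tag{1}$$

for some $g_0\ge0$ and some positive measure $\sigma$. The set function $S\mapsto \operatorname{tr} g(\sum_{i\in S}v_iv_i^T)$ is then nondecreasing and submodular (see [1,7]). Examples are $\ln(1+t)$, the Gaussian information gain, and $t^q$ with $0<q<1$, which for $q=1/2$ gives the nuclear norm of the selected vectors. Our first problem is to select $k$ vectors and divide a budget among them:

$$\max_{w\ge0}\Big\{\operatorname{tr} g\Big(\sum_{i\in I}w_iv_iv_i^T\Big):\ \sum_{i\in I}c_iw_i\le B,\ |\operatorname{supp}w|\le k\Big\}. \tag{2}$$

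In statistical terms, this is optimal design with $k$ support points.

In our second problem the $v_i$ are unit vectors, all $c_i\le B$, and there are no weights. Let $\rho_S=|S|^{-1}\sum_{i\in S}v_iv_i^T$. Let $H_1(S)=-\operatorname{tr}\rho_S\ln\rho_S$ be its von Neumann entropy, and let $H_q(S)=(1-q)^{-1}\ln\operatorname{tr}\rho_S^q$, $1<q\le2$, be its Rényi entropy. The problem is

$$\max_{\emptyset\ne S\subseteq I}\Big\{H_q(S):\ \sum_{i\in S}c_i\le B\Big\}. \tag{3}$$

The quantity $e^{H_1(S)}$ is the Vendi score, a measure of the diversity of a data set [8].

Sviridenko [17] proves the guarantee $1-e^{-1}$ for every nondecreasing submodular function under a knapsack constraint. He names two special cases: coverage, where this constant is optimal [6], and the entropy of a positive semidefinite matrix. The extension to several knapsack constraints [10], applied to discretized weights, gives $1-e^{-1}-\varepsilon$ for problem (2).

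Coverage is now understood for a whole family of objectives. If an element covered $t$ times is worth $g(t)$, with $g$ concave, nondecreasing and sublinear, the threshold is the worst ratio between $\mathbb E\,g(\mathrm{Poisson}(t))$ and $g(t)$ [2]. We know of no such theorem for a family of spectral objectives. For log-determinants there are guarantees that depend on curvature [18], an additive guarantee [12], and hardness of approximation within a constant very close to one [14]. The determinantal rounding methods of [5,12,13] are analyzed through particular determinants, inverses and symmetric polynomials.

In this note, we show that for problems (2) and (3) the role of the Poisson law is played by the Marchenko–Pastur (free Poisson) law $\mu_1$, which has density $(2\pi)^{-1}\sqrt{(4-t)/t}$ on $[0,4]$. Put

$$\hat g(\lambda)=\int g(\lambda t)\,d\mu_1(t),\qquad \alpha_g=\inf_{\lambda>0}\frac{\hat g(\lambda)}{g(\lambda)},\qquad C_q=\int t^q d\mu_1(t)=\frac{\Gamma(2q+1)}{\Gamma(q+1)\Gamma(q+2)}.$$

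The approximation threshold of (2) is $\alpha_g$ (Theorems 2 and 4). For $g(t)=t^q$ it is the Catalan number $C_q$; in particular, $C_{1/2}=8/(3\pi)\approx0.849$. By (1), $\alpha_g$ is smallest for the logarithm, where it is about $0.7862$. The threshold of (3) is the additive error $\Delta_q=(q-1)^{-1}\ln C_q$ (Theorems 3 and 4). Here $\Delta_2=\ln2$, and $\Delta_1=1/2$ is Page's entropy deficit of a random quantum state [15]. Thus the threshold for the Vendi score is $e^{-1/2}$.

The main tool is Theorem 1, which controls all the log-determinants in (1) with a single distribution. We do not settle the unweighted version of (2), apart from the case described at the end of Section 3.

Throughout, $g$, $q$ and $\varepsilon$ are fixed, and $g$ is assumed to be polynomially computable. Eigendecompositions and convex programs are computed to an accuracy that is absorbed in $\varepsilon$. The identity matrix is denoted by $\mathrm{Id}$.

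## 2. Rounding algorithm and its analysis

The input is a point $x\in[0,1]^I$ and vectors $u_i\in\mathbb R^d$ with $|u_i|\le1$. We discard the indices with $x_i=0$, pass to the span of the remaining vectors, and choose orthonormal coordinates in which

$$\sum_{i}x_iu_iu_i^T=\operatorname{diag}(m_1,\dots,m_d),\qquad m_j>0.$$

Let $\theta_j=\min\{1,m_j\}$, $\gamma_j=\theta_j/m_j$ and $\ell_i=\sum_j\gamma_ju_{ij}^2\le1$.

The algorithm has three phases. In the first phase, it forms a set $J$ of coordinates by taking each $j$ independently with probability $\theta_j$. In the second phase, it chooses $T\subseteq I$ with $|T|=|J|$, with probability

$$\det\big((u_{ij})_{i\in T,\,j\in J}\big)^2\prod_{i\in T}x_i\Big/\prod_{j\in J}m_j .$$

In the third phase, it adds each $i\notin T$ independently with probability $\nu_i=x_i(1-\ell_i)/(1-x_i\ell_i)$, and outputs the resulting set $S$.

The first two phases run in polynomial time and produce the determinantal process with kernel $K_{ii'}=\sqrt{x_ix_{i'}}\sum_j\gamma_ju_{ij}u_{i'j}$ [9]. Hence $\Pr(i\in T)=x_i\ell_i$, and $\nu_i$ is not needed when $x_i\ell_i=1$. The events $i\in S$ and $i'\in S$, $i\ne i'$, have covariance $-(1-\nu_i)(1-\nu_{i'})K_{ii'}^2$. Therefore, for all $a_i\ge0$,

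$$\Pr(i\in S)=x_i,\qquad \operatorname{Var}\sum_{i\in S}a_i\le\sum_ia_i^2x_i(1-x_i). \tag{4}$$

A union of a determinantal sample and an independent sample is also used in [5].

Let $\mu_m$ be the Marchenko–Pastur law with mean $m$. It has an atom of mass $\max\{0,1-m\}$ at zero, and density $\sqrt{4m-(t-1-m)^2}/(2\pi t)$ where the radicand is positive. We use its known logarithmic transform (see [19]) in the form

$$\phi_m(\lambda):=\int\ln(1+\lambda t)\,d\mu_m(t)=\min_{\tau>0}\{\ln(1+\lambda m\tau)+m(\tau-1-\ln\tau)\}. \tag{5}$$

It follows that $\phi_m(\lambda)$ is concave in $m$, and that $\phi_m\ge m\phi_1$ for $m\le1$. The minimizer lies in $(0,1)$ and satisfies

$$1-\tau=\frac{\lambda\tau}{1+\lambda m\tau},\qquad\text{hence}\qquad (1-m)\lambda\tau<1,\quad m(1-\tau)<1. \tag{6}$$

We also need the following identity, a form of supersymmetric localization (see [3]).

**Lemma 1.** *Let $y_i\in\mathbb R^d$, let $\zeta$ be a standard complex Gaussian vector, and let $z_i=\exp(-|y_i^T\zeta|^2)$. For positive continuously differentiable functions $Q_i$ on $[0,1]$,*

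$$\mathbb E\Big[\prod_iQ_i(z_i)\cdot\det\Big(\mathrm{Id}+\sum_i\frac{z_iQ_i'(z_i)}{Q_i(z_i)}\,y_iy_i^T\Big)\Big]=\prod_iQ_i(1).$$

**Proof.** For integers $n_i\ge0$, the Gaussian integral gives

$$\mathbb E\prod_iz_i^{n_i}=1\Big/\det\Big(\mathrm{Id}+\sum_in_iy_iy_i^T\Big). \tag{7}$$

This is the claim for monomials $Q_i(z)=z^{n_i}$. The determinant is affine in the coefficient of each $y_iy_i^T$. So, after expansion, both sides of the claim are linear in each $Q_i$ and continuous in the $C^1$ norm. Polynomials are dense in that norm. ∎

**Theorem 1.** *For every matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with positive diagonal, the output of the rounding algorithm satisfies*

$$\mathbb E\ln\det\Big(\mathrm{Id}+\Lambda\sum_{i\in S}u_iu_i^T\Big)\ge\sum_{j=1}^d\phi_{m_j}(\lambda_j).$$

**Proof.** Denote the determinant by $D(S)$. We will define a positive random variable $Z$ and use Jensen's inequality in the form

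$$\mathbb E\ln D(S)\ge\mathbb E\ln Z-\ln\mathbb E[Z/D(S)]. \tag{8}$$

By scaling and continuity, we may assume that all $x_i<1$ and all $|u_i|<1$.

Let $\tau_j$ be the minimizer in (5) for $(m_j,\lambda_j)$, and put

$$\beta_j=1-\frac{1-\gamma_j}{\tau_j},\qquad b_i=\sum_j\beta_ju_{ij}^2,\qquad p_i=\frac{x_i(1-b_i)}{1-x_ib_i}.$$

By (6), $0\le\beta_j\le\gamma_j$. Hence $0\le b_i\le\ell_i<1$ and $0<p_i<1$. Define

$$Z=\prod_{j\in J}\frac1{\tau_j}\prod_{i\in S\setminus T}\frac{p_i}{\nu_i}\prod_{i\notin S}\frac{1-p_i}{1-\nu_i}.$$

First, we bound $\mathbb E\ln Z$. Since $\Pr(i\in S\setminus T)=x_i(1-\ell_i)$ and $\Pr(i\notin S)=1-x_i$,

$$\mathbb E\ln Z=-\sum_j\theta_j\ln\tau_j+\sum_ix_i(1-\ell_i)\ln\frac{1-b_i}{1-\ell_i}+\sum_i(1-x_i\ell_i)\ln\frac{1-x_i\ell_i}{1-x_ib_i}.$$

We have $1-\ell_i=1-|u_i|^2+\sum_j(1-\gamma_j)u_{ij}^2$, and $1-b_i$ is the same expression with the $j$th summand divided by $\tau_j$. By concavity of the logarithm, the second sum is at least

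$$-\sum_{i,j}x_i(1-\gamma_j)u_{ij}^2\ln\tau_j=-\sum_j(m_j-\theta_j)\ln\tau_j.$$

Since $a\ln(a/a')\ge a-a'$, the third sum is at least $\sum_ix_i(b_i-\ell_i)$. As $\sum_ix_i\ell_i=\sum_j\theta_j$, we obtain

$$\mathbb E\ln Z\ge\sum_ix_ib_i-\sum_j(m_j\ln\tau_j+\theta_j). \tag{9}$$

Next, we bound a generating function. Fix $z\in(0,1]^I$ and put

$$r_i(z)=1-p_i+p_iz,\qquad \omega_i(z)=\frac{x_iz}{r_i(z)},\qquad N=\sum_i\omega_i(z_i)u_iu_i^T\succ0.$$

Averaging $Z\prod_{i\in S}z_i$ over the third phase gives a factor $r_i(z_i)$ for each $i\notin T$. Averaging over $T$ by the Cauchy–Binet formula, and then over $J$, gives

$$\mathbb E\Big[Z\prod_{i\in S}z_i\Big]=\prod_ir_i(z_i)\cdot F(N),\qquad F(N)=\det\big(\operatorname{diag}(1-\theta_j)+\operatorname{diag}(\gamma_j/\tau_j)N\big). \tag{10}$$

We claim that $\chi(N)=\ln F(N)-\ln\det(\mathrm{Id}+\Lambda N)$ is concave on positive definite matrices. Let $A=\operatorname{diag}((1-\theta_j)\tau_j/\gamma_j)$. Its $j$th entry is zero if $m_j\ge1$ and $(1-m_j)\tau_j$ otherwise, so $A'=\Lambda^{-1}-A\succeq0$ by (6). Up to an additive constant, $\chi(N)$ equals

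$$\ln\det(A+N)-\ln\det(A+A'+N)=-\int_0^1\operatorname{tr}\big[A'(A+tA'+N)^{-1}\big]\,dt,$$

and the claim follows from the convexity of the matrix inverse.

At $N_0=\operatorname{diag}(m_j\tau_j)$, the matrix defining $F$ is the identity. The gradient of $\chi$ at $N_0$ is therefore diagonal, with entries $\gamma_j/\tau_j-\lambda_j/(1+\lambda_jm_j\tau_j)$, and these equal $\beta_j$ by (6). A concave function lies below its tangent. Since $\sum_j\beta_jN_{jj}=\sum_ib_i\omega_i(z_i)$ and $\beta_jm_j\tau_j=m_j(\tau_j-1)+\theta_j$, this gives

$$F(N)\le e^{-R}\det(\mathrm{Id}+\Lambda N)\prod_ie^{b_i\omega_i(z_i)},\qquad R=\sum_j\big[\ln(1+\lambda_jm_j\tau_j)+m_j(\tau_j-1)+\theta_j\big]. \tag{11}$$

Let $Q_i(z)=r_i(z)e^{b_i\omega_i(z)}$, so that $Q_i(1)=e^{x_ib_i}$. Since $r_i(z)\le1$ and $p_i+b_ix_i(1-p_i)=x_i$,

$$\frac{zQ_i'(z)}{Q_i(z)}=\frac z{r_i(z)}\Big(p_i+\frac{b_ix_i(1-p_i)}{r_i(z)}\Big)\ge\omega_i(z).$$

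By (10), (11) and the monotonicity of the determinant, $\mathbb E[Z\prod_{i\in S}z_i]$ is at most $e^{-R}$ times the integrand of Lemma 1, with $y_i=\Lambda^{1/2}u_i$. Now let $z$ be random as in that lemma, independently of the algorithm. Applying (7) on the left and Lemma 1 on the right, we obtain

$$\ln\mathbb E[Z/D(S)]\le\sum_ix_ib_i-R. \tag{12}$$

Substituting (9) and (12) in (8) gives

$$\mathbb E\ln D(S)\ge\sum_j\big[\ln(1+\lambda_jm_j\tau_j)+m_j(\tau_j-1-\ln\tau_j)\big]=\sum_j\phi_{m_j}(\lambda_j).\qquad∎$$

Independent rounding does not satisfy Theorem 1. When $x$ is spread over many copies of an orthonormal basis, it produces an asymptotically Poisson spectrum. For the nuclear norm this gives $0.773$ in place of $0.849$.

## 3. Approximation algorithms and their analysis

We begin with problem (2). After rescaling the vectors, we may assume that $B=c_i=1$. We use the flattened spectrum introduced by Nikolov [12]. Let $X\succeq0$ have positive eigenvalues $\xi_1,\dots,\xi_d$. If $d>k$, define $t_0>0$ by $\sum_j\min\{1,\xi_j/t_0\}=k$; otherwise let $t_0=0$. Put

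$$M_j=\max\{\xi_j,t_0\},\qquad m_j=\xi_j/M_j,\qquad \Psi(X)=\sum_jm_jg(M_j).$$

Then $m_j\le1$ and $\sum_jm_j\le k$. If $d\le k$, then $\Psi(X)=\operatorname{tr}g(X)$.

The function $\Psi$ is concave. To see this, let $g_t(\xi)$ equal $g'(t)\xi$ for $\xi\le t$ and $g(\xi)-g(t)+tg'(t)$ for $\xi\ge t$. The function $g_t$ is concave, so $\operatorname{tr}g_t(X)+k(g(t)-tg'(t))$ is concave in $X$. The derivative of this expression in $t$ is $tg''(t)(\sum_j\min\{1,\xi_j/t\}-k)$. Its infimum over $t>0$ is therefore its limit at $t_0$, which is $\Psi(X)$.

If $k<(7/\varepsilon)^3$, the algorithm enumerates all supports and solves a concave program for each. Otherwise, it maximizes $\Psi(X)$, where $X=\sum_ip_iv_iv_i^T$, over all $p\ge0$ with $\sum_ip_i\le1$. Let $M$ act on the range of the optimal $X$, with the same eigenvectors and with eigenvalues $M_j$. For $p_i>0$, let

$$x_i=\min\{1,\ p_i(v_i^TM^{-1}v_i+k^{2/3})\},\qquad w_i=p_i/x_i,\qquad u_i=\sqrt{w_i}\,M^{-1/2}v_i.$$

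The algorithm rounds $x$ to a set $S$ and gives each $i\in S$ the weight $w_i$. Let $W=\sum_{i\in S}w_i$. While more than $k$ elements remain, it deletes one whose deletion loses the least. Finally, it divides the weights by $\max\{1,W\}$.

**Theorem 2.** *For every admissible $g$, the above algorithm returns a feasible solution to problem (2) with expected value at least $(\alpha_g-\varepsilon)\,\mathrm{OPT}$.*

**Proof.** We may assume that $k\ge(7/\varepsilon)^3$. We have $|u_i|\le1$: this is immediate if $x_i<1$, and follows from $p_iv_iv_i^T\preceq X\preceq M$ if $x_i=1$. Also, $\sum_ix_iu_iu_i^T=\operatorname{diag}(m_j)$.

Let $f_0=\operatorname{tr}g(\sum_{i\in S}w_iv_iv_i^T)$. Apply Theorem 1 with $\Lambda=M/s$ and integrate as in (1); the expectation of the linear term is given by (4). Using $\phi_m\ge m\phi_1$, we obtain

$$\mathbb Ef_0\ge\sum_jm_j\hat g(M_j)\ge\alpha_g\Psi(X)\ge\alpha_g\mathrm{OPT}.$$

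Let $f_1$ be the value of the output, and let $\varrho=\max\{1,W\}\max\{1,|S|/k\}$. By submodularity, each deletion from a set of size $h$ loses at most a $1/h$ fraction of the value. Together with the concavity of $g$, this gives $f_0\le\varrho f_1\le f_1+(\varrho-1)\mathrm{OPT}$.

By (4), $W$ has mean at most $1$ and variance at most $k^{-2/3}$, since $w_i\le k^{-2/3}$ whenever $x_i<1$. Similarly, the mean and the variance of $|S|$ are at most $k+k^{2/3}$. So the two factors of $\varrho$ differ from $1$, in the $L^2$ norm, by at most $k^{-1/3}$ and $3k^{-1/3}$. Hence $\mathbb E\varrho-1\le7k^{-1/3}\le\varepsilon$. ∎

We turn to problem (3). Let $h_q(t)=(t^q-t)/(q-1)$ and $L_q(t)=\ln(1+(q-1)t)/(q-1)$, with the limits $h_1(t)=t\ln t$ and $L_1(t)=t$. For $\Phi(S)=\operatorname{tr}h_q(\sum_{i\in S}v_iv_i^T)$, we have

$$H_q(S)=\ln|S|-L_q(\Phi(S)/|S|). \tag{13}$$

For $1\le q<2$ and a suitable positive multiple $d\sigma_q(s)$ of $s^{q-1}ds$,

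$$h_q(t)=\int_0^\infty[t\ln(1+1/s)-\ln(1+t/s)]\,d\sigma_q(s). \tag{14}$$

Indeed, both sides vanish at $0$ and $1$, and both second derivatives are multiples of $t^{q-2}$.

Let $P(m)=\int h_q\,d\mu_m$ and $\kappa_q=P(1)$, so that $L_q(\kappa_q)=\Delta_q$. By (5) and (14), $P$ is convex. Adding a unit vector increases $\ln\det(\mathrm{Id}+s^{-1}\sum_{i\in S} v_iv_i^T)$ by at most $\ln(1+1/s)$, so $\Phi$ is nonnegative and nondecreasing. By (4), (14) and Theorem 1, rounding any $x$ with $u_i=v_i$ gives

$$\mathbb E\,\Phi(S)\le\operatorname{tr}P\Big(\sum_ix_iv_iv_i^T\Big). \tag{15}$$

These facts extend to $q=2$ by continuity.

**Lemma 2.** *For $1\le q\le2$, the function $h_q-P$ is convex on $[0,\infty)$.*

**Proof.** By continuity, assume that $1<q<2$. We must show that $m^q-G(m)$ is convex, where

$$G(m)=\int t^qd\mu_m(t)=\frac{2m}\pi\int_0^\pi|1+\sqrt m\,e^{\mathrm i\psi}|^{2q-2}\sin^2\psi\,d\psi.$$

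Since $|1+\sqrt m\,e^{\mathrm i\psi}|^2\ge\sin^2\psi$, dominated convergence shows that $G$ is continuously differentiable on $(0,\infty)$. Binomial expansion gives $G(m)=\sum_{r\ge0}a_rm^{r+1}$ for $m<1$ and $G(m)=\sum_{r\ge0}a_rm^{q-r}$ for $m>1$, where

$$a_r=\binom{q-1}r^2-\binom{q-1}{r-1}\binom{q-1}{r+1}=\binom{q-1}r^2\frac q{(r+1)(q-r)}.$$

Thus $a_0=1$, $a_1=q(q-1)/2$, and $a_r\le0$ for $r\ge2$. For $m<1$, we get $G''(m)\le q(q-1)\le(m^q)''$. For $m>1$, every term with $r\ge1$ is concave, so again $G''(m)\le(m^q)''$. ∎

The algorithm for (3) tries every cardinality $k$ and outputs the best feasible set found. If $k$ is below a constant depending on $\varepsilon$, it enumerates all sets of size $k$. Otherwise, it minimizes the convex right side of (15) over all $x\in[0,1]^I$ with $\sum_ix_i=k$ and $\sum_ic_ix_i\le B$, and rounds $x$ to a set $S$. With $I$ ordered by nonincreasing cost, let $I_1$ be the shortest prefix with $\sum_{i\in I_1}x_i\ge k^{2/3}$. The candidate for this $k$ is $S\setminus I_1$.

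**Theorem 3.** *For unit vectors and $1\le q\le2$, the above algorithm returns a feasible solution to problem (3) with expected entropy at least $\mathrm{OPT}-\Delta_q-\varepsilon$.*

**Proof.** Let $S^*$ be optimal. Consider the iteration with $k=|S^*|$, which we may assume is large. The $k$ eigenvalues of the Gram matrix of $S^*$ have mean $1$. By Lemma 2 and Jensen's inequality, the sum of $h_q-P$ over them is at least $-k\kappa_q$. The indicator of $S^*$ is feasible for the convex program, so (15) gives

$$\mathbb E\,\Phi(S)\le\Phi(S^*)+k\kappa_q. \tag{16}$$

Let $\bar c$ be the smallest cost in $I_1$, and let $k'=k-2k^{2/3}-1$. By (4), the cost of $S\setminus I_1$ has mean at most $B-\bar ck^{2/3}$ and variance at most $\bar c^2k$. Its size has mean at least $k'+k^{2/3}$ and variance at most $k$. By Chebyshev's inequality, with probability at least $1-2k^{-1/3}$ the candidate is feasible and has at least $k'$ elements. In that case its entropy is at least $\ln k'-L_q(\Phi(S)/k')$, by (13). In every case the output has nonnegative entropy.

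The function $L_q$ is increasing and concave, with $L_q(0)=0$. By (16), the expected entropy of the output is therefore at least

$$\ln k'-\frac k{k'}\big[L_q(\Phi(S^*)/k)+\Delta_q\big]-2k^{-1/3}\ln k.$$

Since $L_q(\Phi(S^*)/k)=\ln k-\mathrm{OPT}\le\ln k$, this equals $\mathrm{OPT}-\Delta_q-O(k^{-1/3}\ln k)$. ∎

The same method handles one unweighted case for all admissible $g$ at once. Suppose that the $v_i$ are unit vectors and that some feasible set consists of $k$ orthonormal vectors. Take any $x$ in the above polytope with $\sum_ix_iv_iv_i^T\preceq\mathrm{Id}$. By Theorem 1, the rounded set has expected value at least $k\hat g(1)$. Deleting $I_1$, and discarding the set if it is still infeasible, loses $O(k^{2/3})g(1)$ in expectation. Inequality (20) below shows that the constant $\hat g(1)$ cannot be improved.

## 4. Hardness of approximation

We use the following form of label cover [6,16]. For every $\delta>0$ there are constants $L,d_1,d_2$ with the following property. Consider a simple bipartite graph $(\mathcal A,\mathcal B,E)$ with left degree $d_1$ and right degree $d_2$, and maps $\pi_e:[L]\to[L]$, $e\in E$. A labeling $l$ satisfies $e=ab$ if $\pi_e(l_a)=l_b$. It is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\delta$ fraction can. Duplicating the left vertices makes $d_2$ as large as we wish without changing $L$, $d_1$ or the value.

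Label cover was applied to volume maximization in [4]. Our reduction imitates Feige's [6], with random orthogonal decompositions in place of partition systems. Its analysis is a Lindeberg-type replacement argument, based on the next lemma.

**Lemma 3.** *Let $0<\eta<1$, $\varrho=1/(1-\eta)$, $\tau>0$ and $A\succeq\mathrm{Id}$. Suppose that random vectors $y_1,\dots,y_h$ and a random matrix $R\succeq0$ satisfy $\mathbb E[\tau\sum_iy_iy_i^T+R]\preceq\Xi\preceq\eta\,\mathrm{Id}$. Then*

$$\mathbb E\ln\det\Big(A+\sum_iy_iy_i^T+R\Big)\le\ln\det(A+\varrho\,\Xi)+h(\tau-1-\ln\tau).$$

**Proof.** Adding the terms one at a time increases $\ln\det A$ by at most $\sum_i\ln(1+y_i^TA^{-1}y_i)+\operatorname{tr}A^{-1}R$. Since $\ln(1+t)\le\tau t+\tau-1-\ln\tau$, the expected increase is at most $\operatorname{tr}A^{-1}\Xi+h(\tau-1-\ln\tau)$. The eigenvalues of $A^{-1}\Xi$ lie in $[0,\eta]$, where $t\le\ln(1+\varrho t)$. ∎

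**Lemma 4.** *For every $\varepsilon>0$, given rational unit vectors $v_i\in\mathbb R^k$, it is NP-hard to distinguish the following cases:*

(i) *some $k$ of the vectors are orthonormal;*

(ii) *whenever $w\ge0$, $\sum_iw_i\le k$, $|\operatorname{supp}w|\le k$ and $0<\lambda\le1/\varepsilon$, the matrix $Y=\sum_iw_iv_iv_i^T$ satisfies $\ln\det(\mathrm{Id}+\lambda Y)\le k(\phi_1(\lambda)+\varepsilon)$.*

**Proof.** An error of $O(\varepsilon)$ in (ii) suffices. By monotonicity in $\lambda$ and continuity of $\phi_1$, we need only consider finitely many $\lambda$.

We may also assume that $w_i\in\{0,1/K,2/K,\dots,K\}$ for a large integer $K$. Indeed, the weights above $K$ contribute a matrix of rank at most $k/K$ and trace at most $k$, which adds at most $(k/K)\ln(1+\lambda K)$ to the log-determinant. Rounding the other weights down loses at most $\lambda k/K$.

We choose a small $\eta$, then label cover with $\delta=\eta^5$, then a large $d_2$, and finally a large integer $D$. Let $\varrho=1/(1-\eta)$.

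*Construction.* Let $k=|E|D$, and give each edge $e$ a block of $D$ coordinates, with projection $P_e$. For a vertex $a$ or $b$, let $\mathcal H_a$ or $\mathcal H_b$ be the sum of the blocks of its edges, and let $\Pi_b$ be the projection onto $\mathcal H_b$. For every vertex and label, take rotations $O_{a,l}\in SO(\mathcal H_a)$ and $O_{b,l}\in SO(\mathcal H_b)$. The map

$$V_{a,l}=\sum_{e=ab}O_{b,\pi_e(l)}P_e$$

is an isometry from $\mathcal H_a$ into $\mathbb R^k$. The vectors $v_i$ are the $d_1D$ columns of each matrix $V_{a,l}O_{a,l}$. If a labeling satisfies all edges, the vectors of the pairs $(a,l_a)$ are the columns of $(\bigoplus_bO_{b,l_b})(\bigoplus_aO_{a,l_a})$. So (i) holds, whatever the rotations are.

*Random rotations.* Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Fix $w$ and $\lambda$, and let the rotations be independent and Haar distributed. We show that

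$$\mathbb E\ln\det(\mathrm{Id}+\lambda Y)\le k(\phi_1(\lambda)+\varepsilon). \tag{17}$$

Call a pair $(a,l)$, and its vectors, *heavy* if more than $\eta d_1D$ of these vectors have positive weight, and *light* otherwise. There are at most $|\mathcal A|/\eta$ heavy pairs. For $e=ab$, call the matrix $O_{b,l'}P_e$ *exposed* if $l'=\pi_e(l)$ for some heavy pair $(a,l)$. Call $b$ *bad* if some $O_{b,l'}$ has more than $\eta d_2$ exposed blocks, and *good* otherwise.

Let $\beta$ be the fraction of bad vertices. At most an $\eta^2$ fraction of the left vertices have more than $\eta^{-3}$ heavy labels. Give each bad vertex a label witnessing that it is bad, and each left vertex a random heavy label if it has one. In expectation, this satisfies at least a $(\beta\eta-\eta^2)\eta^3$ fraction of the edges. Hence $\beta\le2\eta$.

Let $\Pi$ be the sum of $\Pi_b$ over the good vertices. By Fischer's inequality and concavity,

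$$\ln\det(\mathrm{Id}+\lambda Y)\le\ln\det(\mathrm{Id}+\lambda\Pi Y\Pi)+2\eta k\ln(1+\lambda/(2\eta)). \tag{18}$$

Conditionally on at most an $\eta$ fraction of the columns of a Haar rotation, any unit combination of its other columns is uniform on the sphere of the orthogonal complement. In particular, if $y$ lies in block $e$ and we condition on at most $\eta d_2$ other blocks of $O=O_{b,l'}$, then

$$\mathbb E\,Oy=0,\qquad \mathbb E\,Oyy^TO^T\preceq\varrho|y|^2\Pi_b/(d_2D). \tag{19}$$

Let $\tau$ be the minimizer in (5) for $m=1$, and let $y_i=\sqrt{\lambda w_i}\,\Pi v_i$ for $i\in\operatorname{supp}w$. We replace the terms of $\mathrm{Id}+\sum_iy_iy_i^T$ in three rounds.

In the first round, we take the light vectors one at a time. For a vector $i$ of the pair $(a,l)$, condition on all other rotations and on the other columns of $O_{a,l}$ with positive weight. Lemma 3 applies with

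$$\Xi=\varrho\tau\lambda w_i\,\Pi V_{a,l}V_{a,l}^T\Pi/(d_1D),$$

whose norm is at most $\eta$ for large $D$. So we replace $y_iy_i^T$ by $\varrho\,\Xi$. Note that $V_{a,l}V_{a,l}^T=\sum_{e=ab}O_{b,\pi_e(l)}P_eO_{b,\pi_e(l)}^T$.

In the second round, we condition on the left rotations and the exposed blocks. By Jensen's inequality and (19), replacing each unexposed term $O_{b,l'}P_eO_{b,l'}^T$ at a good vertex by $\varrho\,\Pi_b/d_2$ does not decrease the expected log-determinant. Given the left rotations, the terms belonging to a left vertex $a$ now depend only on the exposed blocks of its own edges.

In the third round, we take the left vertices one at a time. For a vertex $a$, condition on the left rotations and on the exposed blocks of all other left vertices. Apply Lemma 3 to the heavy vectors of $a$, with $R$ equal to the sum of its replaced light terms. Different edges at $a$ involve independent rotations, so the cross terms vanish by (19). By (19) again, we can take for $\Xi$ a nonnegative combination of the $\Pi_b$, depending only on the left rotations, whose trace is at most $\varrho^3\tau\lambda$ times the total weight at $a$. That weight is at most $KLd_1D$. Hence $\|\Xi\|\le\varrho^3\lambda KLd_1/d_2\le\eta$ for large $d_2$.

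At the end, the matrix is $\mathrm{Id}$ plus a positive semidefinite matrix of trace at most $\varrho^4\tau\lambda k$. Each of at most $k$ vectors has contributed $\tau-1-\ln\tau$ once. By concavity,

$$\mathbb E\ln\det(\mathrm{Id}+\lambda\Pi Y\Pi)\le k[\ln(1+\varrho^4\lambda\tau)+\tau-1-\ln\tau].$$

Together with (5) and (18), this proves (17) for small $\eta$.

*Fixed rotations.* For all rotations and weights, $\|Y\|\le KLd_2$. For each of our values of $\lambda$, choose a polynomial $p$, of degree at most $r$, within $\varepsilon$ of $\ln(1+\lambda t)$ on $[0,KLd_2]$. The number $F_b=\operatorname{tr}\Pi_bp(Y)$ depends only on the rotations and weights within distance $2r$ of $b$.

Color the vertices greedily with a constant number of colors, using different colors on the two sides, so that vertices within distance $4r$ get different colors. Order the edges at each vertex, and use one rotation for each pair of a color and a label. If these rotations are independent and Haar distributed, each $F_b$ has the same distribution as before.

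We use the following concentration inequality [11, Theorem 5.17]. If $F$ is $\ell$-Lipschitz in the Frobenius norm on a product of groups $SO(n_j)$ with all $n_j\ge D$, then $\Pr(F\ge\mathbb EF+t)\le\exp(-(D-2)t^2/(24\ell^2))$.

Each $F_b$ is a sum of $O(1)$ traces of products of $O(1)$ matrices, which have order $O(D)$ and bounded operator norm. Here the constants do not depend on $D$ or on the instance. So $F_b$ is $O(\sqrt D)$-Lipschitz, and

$$\Pr(F_b\ge\mathbb EF_b+\varepsilon D)\le e^{-\Omega(D^2)}.$$

Over all instances, vertices and weights, only $e^{O(D)}$ different functions $F_b$ occur, since there are finitely many colored, labeled and ordered neighborhoods, each with $e^{O(D)}$ weightings. For large $D$, one choice of rotations therefore gives $F_b<\mathbb EF_b+\varepsilon D$ for all of them. Rational rotations are dense, so this choice can be made rational. It depends only on $\varepsilon$, and we build it into the reduction.

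Summing over $b$, and using $|\mathcal B|D\le k$ and (17), we obtain $\ln\det(\mathrm{Id}+\lambda Y)\le k(\phi_1(\lambda)+4\varepsilon)$ for every $w$. ∎

**Theorem 4.** *Let $\varepsilon>0$. For every admissible $g$, it is NP-hard to approximate problem (2) with ratio $\alpha_g+\varepsilon$. For every $1\le q\le2$, it is NP-hard to approximate problem (3) with additive error $\Delta_q-\varepsilon$. Both statements hold even when all $c_i=1$.*

**Proof.** We apply Lemma 4 with a parameter $\varepsilon'$ tending to zero.

For problem (2), choose a rational $\lambda$ with $\hat g(\lambda)/g(\lambda)<\alpha_g+\varepsilon/2$, and let $B=\lambda k$. In case (i), the optimum is at least $kg(\lambda)$. In case (ii), $k^{-1}\ln\det(\mathrm{Id}+\lambda Y/s)$ is at most $\phi_1(\lambda/s)+\varepsilon'$ for $s\ge\lambda\varepsilon'$. By concavity, it is at most $\ln(1+\lambda/s)$ for all $s$. By (1) and dominated convergence,

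$$\operatorname{tr}g(\lambda Y)\le k(\hat g(\lambda)+o(1)), \tag{20}$$

uniformly in $w$ and in the instance. This proves the first statement.

For problem (3), let $B=k$, and suppose first that $q<2$. In case (i), the optimum is $\ln k$. In case (ii), take any feasible $S$, and let $Y=k\rho_S$. Then $H_q(S)=\ln k-L_q(k^{-1}\operatorname{tr}h_q(Y))$, and by (14),

$$k^{-1}\operatorname{tr}h_q(Y)=\int_0^\infty\big[\ln(1+1/s)-k^{-1}\ln\det(\mathrm{Id}+Y/s)\big]\,d\sigma_q(s).$$

The integrand is nonnegative, and it is at least $\ln(1+1/s)-\phi_1(1/s)-\varepsilon'$ for $s\ge\varepsilon'$. By monotone convergence, the integral is at least $\kappa_q-o(1)$. Hence $H_q(S)\le\ln k-\Delta_q+o(1)$. The case $q=2$ follows because $H_2\le H_q$ for $q<2$ and $\Delta_q$ is continuous in $q$. ∎

Thus the guarantees of Theorems 2 and 3 are optimal up to $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
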